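# $H_\infty$ Almost Output Synchronization of Heterogeneous Multi-agent Systems with Network-independent Accuracy: A Self-calibrating Scale-free Protocol Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one scale-free protocol can guarantee a prescribed synchronization accuracy on every fixed directed network containing a spanning tree. The size and weights of the network are unknown, and no leader is designated. The agents are linear, right-invertible and introspective, with stabilizable and detectable models from a finite list. They exchange noise-free information and hold distinct real seeds, which may be drawn at random. Given $\gamma,\delta>0$, we construct a nonlinear collaborative protocol of fixed order with two guarantees. After a calibration time that depends on the graph and the seeds, the $L_2$ gain from the disturbances to every output difference is at most $\gamma$. Under bounded disturbances of unknown size, the gains converge and all output differences eventually stay below $\delta$. For identical stabilizable and detectable agents, a variant attains every $H_\infty$ level above the optimum of centralized linear control. We also prove that on a directed path of $N$ first-order agents, linear time-invariant protocols need gain of order $N/\gamma$. Hence no fixed linear protocol can give the first guarantee in general.

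## 1 Introduction

Synchronization of multi-agent systems (MAS) is a basic task in vehicle formations, robotic teams and sensor networks [1]. When the agents have different models, the aim is agreement of their outputs. Agents that measure part of their own state are called introspective. A protocol is called scale-free when it is designed without knowledge of the graph or the number of agents.

Unmodeled disturbances prevent exact agreement under linear protocols, so the question becomes what accuracy can be guaranteed. Three approaches are relevant here:

1. Linear protocols with a tuning parameter.
2. Adaptive protocols that bound local disagreement.
3. Designs that use or estimate global information.

The first approach is $H_\infty$ almost synchronization, introduced by Peymani et al. [2, 3]. Scale-free versions were obtained for homogeneous networks in [4], and for heterogeneous networks by Nojavanzadeh, Liu, Saberi and Stoorvogel [5], which is our starting point. In [5], one family of protocols synchronizes every network with a spanning tree, and the $H_\infty$ norm from the disturbances to $y_i-y_j$ tends to zero with a parameter $\varepsilon$. However, the value of $\varepsilon$ needed for a given accuracy depends on the graph. Stoorvogel, Saberi and Nojavanzadeh [7] identify two disadvantages of this approach: tuning depends on the graph, and a guaranteed error bound requires the size of the disturbance.

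The second approach, scale-free $\delta$-level coherent synchronization [6, 7], avoids both disadvantages for homogeneous agents by changing the objective. It bounds the local signals $\zeta_i=\sum_j a_{ij}(y_i-y_j)$ and needs no connectivity. Such a bound does not control output differences uniformly. On a directed path with unit weights, $|\zeta_i|\le\delta$ permits $|y_N-y_1|=(N-1)\delta$, and small weights make this worse. Fully distributed adaptive protocols such as [8] likewise give convergence without a prescribed disturbance gain.

In the third approach, the recent design [9] has size-independent complexity, but uses degree bounds and a small-gain condition on the graph. Sliding-mode estimators [10] use discontinuous feedback, a designated leader and a known signal bound. In [11], agents on an undirected graph tune their gains by estimating the network size. For vehicle strings, gains that grow along the string were proposed in [12], and limitations of bounded controllers are studied in [13, 14, 15].

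In this paper we remove both disadvantages while keeping the original objective $y_i-y_j$. The graph is fixed and the exchange is noise-free throughout. Our contributions are as follows.

- For the agents of [5], with finitely many models and distinct seeds, one protocol achieves a prescribed gain $\gamma$ after a calibration time, on every graph with a spanning tree. It also achieves a prescribed ultimate error $\delta$ under every bounded disturbance (Theorem 1). The regulated version needs no seeds (Theorem 2).
- For identical stabilizable and detectable agents with distinct seeds, every level above the centralized linear optimum is achieved after calibration. The agents may be unstable and non-minimum-phase (Theorem 3).
- A lower bound on directed paths shows that the gains must depend on the network. When only $\gamma$ is prescribed, our gains meet this bound up to a logarithmic factor (Theorem 4).

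The design rests on a feature of the architecture in [5]: messages pass through the same Laplacian as the measurements. We use the messages to select a leader and to compute each agent's mean hitting time of that leader. A concavity inequality then turns these times into local gains and thresholds that give a global bound.

Several ingredients are known. Hitting times describe noisy consensus in [16], and the same vector supplies Lyapunov weights in [17]. Our leader selection combines unilateral consensus [18] with dynamic consensus [19]. The estimator, and the separation of agents with bounded and unbounded gains in the proof, are adapted from [6, 7].

### Notations and Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $[x]_+=\max\{x,0\}$. Inequalities between vectors are entrywise. The $L_\rho$ norm of a signal on an interval $[t_0,T]$ is denoted by $\|\cdot\|_\rho$.

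A weight $a_{ij}>0$ represents an edge from node $j$ to node $i$. The Laplacian $L$ acts on scalar or vector node values by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. If the graph has a directed spanning tree, then zero is a simple eigenvalue of $L$ and the other eigenvalues have positive real parts. In that case the nodes from which all nodes are reachable form a strongly connected *root component* $\mathcal R$, which no edge enters. The left null vector $\pi$ of $L$ with $\pi^T\mathbf 1=1$ is supported on $\mathcal R$ [1].

A *grounded Laplacian* is a matrix $H=L+\operatorname{diag}\{g_i\}$ with $g_i\ge0$, such that every node is reachable from a node with $g_i>0$. It is a nonsingular M-matrix [21]. Thus $-H$ is Hurwitz, $e^{-Ht}$ and $H^{-1}$ are entrywise nonnegative, and all principal submatrices of $H$ are invertible.

The maximum of finitely many absolutely continuous functions has, almost everywhere, the same derivative as any function attaining it. All differential inequalities below hold almost everywhere. We use the following consequence. Let $M$ have nonpositive off-diagonal entries, let $w>0$, and suppose
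$$\dot\eta_i=-k_i(t)(M\eta)_i+u_i,\qquad k_i\ge0 .$$
If $\nu=\max_j|\eta_j|/w_j$ is attained at $i$, then
$$w_i\dot\nu\le-k_i(Mw)_i\,\nu+|u_i|. \tag{1}$$
Indeed, $\frac{d}{dt}|\eta_i|\le-k_i\sum_jM_{ij}|\eta_j|+|u_i|$, and $|\eta_j|\le w_j\nu$ with equality for $j=i$.

## 2 Problem formulation

Consider $N$ agents
$$\dot x_i=A_ix_i+B_iu_i+E_i\omega_i,\qquad y_i=C_ix_i,\qquad z_i=C_i^mx_i, \tag{2}$$
where $y_i\in\mathbb R^p$ and the disturbances $\omega_i$ are locally square integrable. Let $\omega$ be the stacked disturbance and put $\bar\omega(t)=\max_i|\omega_i(t)|$. Note that $\bar\omega\le|\omega|$.

Agent $i$ measures $z_i$ and
$$\zeta_i=(Ly)_i .$$
As in [5], localized information exchange is allowed. Each agent produces a message $\mu_i$ and receives only the sum $(L\mu)_i$. It does not know $N$, the weights, or the individual messages of its neighbors.

Each agent also holds a real number $\theta_i$, its *seed*. The seeds are pairwise distinct and otherwise arbitrary. Independent draws from a continuous distribution have this property with probability one.

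**Definition 1.** $\mathbb G^N$ is the set of weighted directed graphs on $N$ nodes that contain a directed spanning tree.

**Problem 1.** Given $\gamma>0$ and $\delta\in(0,\infty]$, find a finite-dimensional protocol, based only on $\gamma$, $\delta$ and the agent models, with the following properties. They must hold for every $N$, every graph in $\mathbb G^N$, all distinct seeds and all initial states of the agents.

- **(P1)** If $\omega=0$, then $y_i-y_j\to0$ for all $i,j$.
- **(P2)** There is a time $t_0$, depending only on the graph and the seeds, such that on every interval $[t_0,T]$,
$$\|y_i-y_j\|_2\le\gamma\|\omega\|_2+c_0\quad\text{for all } i,j.$$
Here $c_0$ is determined by the closed-loop state at $t_0$. It does not depend on $T$ or on later disturbances.
- **(P3)** If $\omega$ is bounded, then the protocol gains converge, and $|y_i(t)-y_j(t)|\le\delta$ for all $i,j$ and all sufficiently large $t$.

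Property (P2) implies that the RMS gain is at most $\gamma$. For a stable linear time-invariant (LTI) system, this gain is the $H_\infty$ norm. The choice $\delta=\infty$ means that only $\gamma$ is prescribed.

For regulated synchronization, a reference is generated by
$$\dot x_r=A_rx_r,\qquad y_r=C_rx_r. \tag{3}$$
Let $\iota_i=1$ for the agents in a nonempty set $\mathscr C$, and $\iota_i=0$ otherwise. Agent $i$ knows $\iota_i$ and measures $\bar\zeta_i=\zeta_i+\iota_i(y_i-y_r)$. Put $\bar L=L+\operatorname{diag}\{\iota_i\}$.

**Definition 2.** $\mathbb G^N_{\mathscr C}$ is the set of weighted directed graphs on $N$ nodes in which every node is reachable from $\mathscr C$.

**Problem 2.** Given also $(C_r,A_r)$, achieve (P1)–(P3) with $y_i-y_r$ in place of $y_i-y_j$, for every graph in $\mathbb G^N_{\mathscr C}$ and without seeds.

**Assumption 1.** The agent models belong to a finite list, independent of $N$. For each model:

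1. $(C_i,A_i,B_i)$ is stabilizable and detectable.
2. $(C_i,A_i,B_i)$ is right-invertible.
3. $(C_i^m,A_i)$ is detectable.

The three numbered conditions are those of [5]. No condition is imposed on $E_i$.

## 3 Scale-free $H_\infty$ almost output synchronization with network-independent accuracy

The design has four steps. The first is taken from earlier work. The second and third calibrate the network and are unaffected by disturbances. The fourth is the feedback law.

**Step I: choosing the target model and designing precompensators.** Let $n\ge1$ be at least the largest order of an infinite zero among the models. Set
$$\bar A=\begin{pmatrix}0&I_{p(n-1)}\\0&0\end{pmatrix},\quad \bar B=\begin{pmatrix}0\\I_p\end{pmatrix},\quad \bar C=\begin{pmatrix}I_p&0\end{pmatrix},\quad A_d=\bar A+\bar B\Gamma,$$
where $\Gamma$ is chosen by the designer.

We use the following result [20, Appendix B], whose version with disturbances appears in [3] and [5, Section 3]. Under Assumption 1, each agent has an LTI precompensator, with inputs $v_i,z_i$ and output $u_i$, such that
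$$\dot{\bar x}_i=A_d\bar x_i+\bar Bv_i+d_i,\qquad y_i=\bar C\bar x_i. \tag{4}$$
Here $d_i$ is the output of an asymptotically stable LTI system driven by $\omega_i$ alone. The construction squares down the agent, equalizes its infinite zeros, and applies an observer-based feedback. The matrix $\Gamma$ enters only through this feedback and is arbitrary.

Put $\bar d=\max_i|d_i|$. Since there are finitely many models, the systems generating the $d_i$ have a common exponential bound. Hence there is $M_0>0$, independent of the network, such that on every interval $[t_0,T]$,
$$\|\bar d\|_\rho\le M_0\|\bar\omega\|_\rho+c_d,\qquad 1\le\rho\le\infty. \tag{5}$$
The term $c_d$ is proportional to the largest state of these systems at $t_0$.

**Step II: selecting a leader.** Agent $i$ runs
$$\dot m_i=[-(Lm)_i]_+,\qquad \dot{\bar m}_i=-(L\bar m)_i+[-(Lm)_i]_+,\qquad m_i(0)=\bar m_i(0)=\theta_i, \tag{6}$$
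and sets
$$\beta_i(t)=\begin{cases}0,&(1+t)\,|\bar m_i(t)-\theta_i|<1,\\1,&\text{otherwise.}\end{cases} \tag{7}$$
An agent acts as a leader while $\beta_i=0$.

**Step III: measuring the distance to the leader.** Agent $i$ runs
$$\dot h_i=\beta_i\Big(1-\sum_ja_{ij}(\beta_ih_i-\beta_jh_j)\Big),\qquad h_i(0)=0. \tag{8}$$
This system preserves $h\ge0$. Fix a continuous nondecreasing function $f:[0,\infty)\to(0,\infty)$ with
$$\int_0^\infty\frac{d\tau}{f(\tau)}\le1. \tag{9}$$
One example is $f(\tau)=(e+\tau)\ln^2(e+\tau)$.

**Step IV: designing collaborative protocols for the compensated agents.** Choose $F$ and $G$ such that $\bar A-\bar BF$ and $\bar A-G\bar C$ are Hurwitz. With $\hat\zeta_i=\sum_ja_{ij}(\beta_i\xi_i-\beta_j\xi_j)$, the protocol is
$$\begin{aligned}
\dot\xi_i&=\beta_ik_i(\zeta_i-\hat\zeta_i),\\
\dot{\hat x}_i&=\beta_i\big(A_d\hat x_i+\bar Bv_i+\varepsilon_i^{-1}\Delta_i^{-1}G(\xi_i-\bar C\hat x_i)\big),\\
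\dot\alpha_i&=\beta_i\min\Big\{1,\ \big[\,|\xi_i|+f(h_i+1)\,|\zeta_i-\hat\zeta_i|-\delta/5\,\big]_+\Big\},\qquad\alpha_i(0)=1,\\
v_i&=-\beta_i\varepsilon_i^{-n}F\Delta_i\hat x_i,
\end{aligned} \tag{10}$$
where
$$\varepsilon_i=\frac{\varepsilon}{\alpha_i},\qquad k_i=\frac{\kappa\alpha_i}{\varepsilon_i}f(h_i+1),\qquad\Delta_i=\operatorname{diag}\{I_p,\varepsilon_iI_p,\dots,\varepsilon_i^{n-1}I_p\}. \tag{11}$$
The constants $\kappa$ and $\varepsilon$ are given in (17) below. They depend only on $\Gamma,F,G,M_0$ and $\gamma$. The whole message of agent $i$ is $(m_i,\bar m_i,\beta_ih_i,\beta_i\xi_i)\in\mathbb R^{p+3}$.

**Theorem 1.** *Consider a MAS (2) satisfying Assumption 1, and let $\gamma>0$ and $\delta\in(0,\infty]$. The protocol of Steps I–IV solves Problem 1. More specifically, for every $N$, every graph in $\mathbb G^N$ and all distinct seeds, solutions exist for all time, and:*

1. *If $\omega=0$, then $y_i-y_j\to0$ for all $i,j$.*
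2. *There is $t_0$, depending only on the graph and the seeds, such that on every interval $[t_0,T]$ and for all $1\le\rho\le\infty$,*
$$\Big\|\max_{i,j}|y_i-y_j|\Big\|_\rho\le\gamma\|\bar\omega\|_\rho+c_0,$$
*with $c_0$ as in (P2).*
3. *If $\omega$ is bounded, then $\varepsilon_i$ and $k_i$ converge to positive finite limits, and $\max_{i,j}|y_i-y_j|\le\delta$ for all sufficiently large $t$. For the LTI protocol obtained by freezing $\beta_i,\varepsilon_i,k_i$ at their limits, the $H_\infty$ norm from $\omega$ to each $y_i-y_j$ is at most $\gamma$.*

*Proof.* Assume $N\ge2$, since otherwise there is nothing to synchronize. System (6) is globally Lipschitz and independent of the other variables. So $\beta_i$ is a fixed measurable function of time, and (8) is an affine system with bounded coefficients. The remaining equations are locally Lipschitz in their states. Since $1\le\alpha_i\le1+t$, the states other than $\alpha_i$ satisfy a linear system with locally bounded coefficients. Solutions therefore exist for all time and are unique. The rest of the proof has five steps.

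**1) Leader selection.** Let $r$ be the agent with the largest seed in the root component $\mathcal R$. We show that eventually $\beta_r=0$ and $\beta_i=1$ for all $i\ne r$.

Each $m_i$ is nondecreasing. At an index where $m$ is maximal we have $(Lm)_i\ge0$, so $\max_im_i$ is constant. Thus $m$ converges. Then $\dot m=[-Lm]_+$ also converges, and its limit must be zero.

No edge enters $\mathcal R$, so the same argument applies within $\mathcal R$. It gives $m_r\equiv\theta_r$ and $\tilde m_i:=\theta_r-m_i\ge0$ on $\mathcal R$. From $\dot m_i\ge-(Lm)_i$ we obtain
$$\dot{\tilde m}\le-H_{\mathcal R}\tilde m\quad\text{on }\mathcal R\setminus\{r\},$$
where $H_{\mathcal R}$ is the Laplacian of $\mathcal R$ with row and column $r$ deleted. This is a grounded Laplacian, so $0\le\tilde m(t)\le e^{-H_{\mathcal R}t}\tilde m(0)$. Hence $m_i\to\theta_r$ and $\dot m_i\to0$ exponentially on $\mathcal R$.

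Next, $\dot{\bar m}=-L\bar m+\dot m$ and $\bar m(0)=m(0)$ give $\pi^T\bar m=\pi^Tm$, which tends to $\theta_r$ exponentially. The vector $(I-\mathbf 1\pi^T)\bar m$ evolves in $\ker\pi^T$, where $-L$ is Hurwitz, and its input $(I-\mathbf 1\pi^T)\dot m$ tends to zero. So $\bar m_i\to\theta_r$ for every $i$. The same argument within $\mathcal R$ shows that $\bar m_r\to\theta_r$ exponentially.

Therefore $(1+t)|\bar m_r-\theta_r|\to0$. For $i\ne r$ the seeds differ, so $(1+t)|\bar m_i-\theta_i|\to\infty$. This proves the claim.

**2) A network-independent bound.** Let $\mathcal F$ be the set of agents other than $r$, and let $H$ be $L$ with row and column $r$ deleted. All nodes are reachable from $r$, so $H$ is a grounded Laplacian. Once the $\beta_i$ have settled, (8) reads $\dot h=\mathbf 1-Hh$ on $\mathcal F$. Hence
$$h\to h^*:=H^{-1}\mathbf 1 .$$
The number $h_i^*$ is the mean time to reach $r$ for a random walk that starts at $i$ and jumps from $j$ to $l$ at rate $a_{jl}$.

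Choose $t_0$ such that for $t\ge t_0$ the $\beta_i$ are constant and $h_i+1\ge h_i^*$ on $\mathcal F$. This time depends only on the graph and the seeds. From now on $t\ge t_0$.

Let $\varphi(x)=\int_0^xd\tau/f(\tau)$. This function is concave, and $0\le\varphi\le1$ by (9). Put $h_r^*=0$. Concavity gives
$$\varphi(h_i^*)-\varphi(h_j^*)\ge\frac{h_i^*-h_j^*}{f(h_i^*)} .$$
Multiply by $a_{ij}$ and sum over all $j$, including $j=r$. For $i\in\mathcal F$ this yields
$$(H\varphi(h^*))_i\ge\frac{(Hh^*)_i}{f(h_i^*)}=\frac1{f(h_i^*)} .$$
There are two consequences. Since $H^{-1}\ge0$,
$$\sum_{j\in\mathcal F}\frac{(H^{-1})_{ij}}{f(h_j^*)}\le\varphi(h_i^*)\le1. \tag{12}$$
Since $H\mathbf 1\ge0$, the weights $w_i=1+\varphi(h_i^*)$ satisfy
$$1\le w_i\le2,\qquad f(h_i+1)\,(Hw)_i\ge1. \tag{13}$$
The constants in (12) and (13) are the same for every graph.

**3) Closed-loop system.** For $i\in\mathcal F$ define
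$$e_i=y_i-y_r,\qquad\eta_i=e_i-\xi_i,\qquad X_i=\begin{pmatrix}\Delta_i(\bar x_i-\bar x_r)\\\Delta_i\hat x_i\end{pmatrix}.$$
The leader has $v_r=0$ and sends $\beta_r\xi_r=0$. Thus $\zeta_i-\hat\zeta_i=(H\eta)_i$, and
$$\dot\eta_i=-k_i(H\eta)_i+\dot e_i. \tag{14}$$
We use the identities $\Delta_i\bar A\Delta_i^{-1}=\varepsilon_i^{-1}\bar A$, $\Delta_i\bar B=\varepsilon_i^{n-1}\bar B$ and $\bar C\Delta_i=\bar C$. They give $e_i=\mathcal CX_i$ and
$$\dot X_i=\varepsilon_i^{-1}(\mathcal AX_i+\mathcal H\eta_i)+R_i(t)X_i+\begin{pmatrix}\Delta_i(d_i-d_r)\\0\end{pmatrix}, \tag{15}$$
where
$$\mathcal A=\begin{pmatrix}\bar A&-\bar BF\\G\bar C&\bar A-\bar BF-G\bar C\end{pmatrix},\qquad\mathcal H=\begin{pmatrix}0\\-G\end{pmatrix},\qquad\mathcal C=\begin{pmatrix}\bar C&0\end{pmatrix}.$$
The matrix $R_i$ is block diagonal with both blocks equal to $\varepsilon_i^{n-1}\bar B\Gamma\Delta_i^{-1}+\dot\Delta_i\Delta_i^{-1}$. For $\varepsilon\le1$ we have $\varepsilon_i\le1$ and $|\dot\varepsilon_i/\varepsilon_i|\le1$, so $\|R_i\|\le R_0:=\|\Gamma\|+n$.

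The matrix $\mathcal A$ is Hurwitz by the separation principle. Choose $P\succeq I$ and $a\in(0,1]$ with $P\mathcal A+\mathcal A^TP\preceq-6aP$, and write $|X|_P=(X^TPX)^{1/2}$. Define
$$c=\|P\|^{1/2}(1+\|G\|)+\|\mathcal A\|+R_0,\qquad b=2c/a, \tag{16}$$
$$\kappa=bc+2a,\qquad\varepsilon=\min\Big\{\frac{a}{R_0\|P\|^{1/2}},\ \frac{a\gamma}{4bM_0}\Big\}. \tag{17}$$
Then $\varepsilon\le1$ and $|R_iX_i|_P\le a\varepsilon_i^{-1}|X_i|_P$. From (15) and $\mathcal C\mathcal H=0$ we get
$$\frac{d}{dt}|X_i|_P\le\varepsilon_i^{-1}\big(-2a|X_i|_P+c|\eta_i|\big)+2c\bar d,\qquad|\dot e_i|\le c\,\varepsilon_i^{-1}|X_i|_P+2\bar d. \tag{18}$$

**4) Synchronization and disturbance gain.** Let
$$V=\max_{i\in\mathcal F}\max\big\{|X_i|_P,\ b|\eta_i|/w_i\big\}.$$
Since $w_i\le2$, we have $c|\eta_i|\le aV$ for every $i$. If $V=|X_i|_P$, then (18) gives
$$\dot V\le-a\varepsilon_i^{-1}V+2c\bar d.$$
If $V=b|\eta_i|/w_i$, apply (1) to (14). By (11) and (13), $k_i(Hw)_i\ge\kappa\alpha_i/\varepsilon_i\ge\kappa/\varepsilon_i$. Therefore
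$$w_i\dot V\le-(\kappa-bc)\varepsilon_i^{-1}V+2b\bar d=-2a\varepsilon_i^{-1}V+2b\bar d.$$
We have $\varepsilon_i\le\varepsilon$, $1\le w_i\le2$ and $c\le b$. So in both cases
$$\dot V\le-\frac a\varepsilon V+2b\bar d. \tag{19}$$
This holds however the $\alpha_i$ evolve under (10).

Now $\max_{i,j}|y_i-y_j|\le2V$. If $\omega=0$, then $\bar d\to0$, so $V\to0$. This proves statement 1. In general, (19) and Young's convolution inequality give
$$\Big\|\max_{i,j}|y_i-y_j|\Big\|_\rho\le\frac{4b\varepsilon}{a}\|\bar d\|_\rho+2V(t_0)\big\|e^{-a(\cdot-t_0)/\varepsilon}\big\|_\rho .$$
Together with (5) and (17), this proves statement 2.

**5) Bounded disturbances of unknown size.** Let $\omega$ be bounded. Then $\bar d$ is bounded, and so is $V$ by (19). If $\delta=\infty$, then $\alpha_i\equiv1$, so suppose that $\delta<\infty$. In this step, $K$ denotes constants that may depend on the graph and on the trajectory.

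Each $\alpha_i$ is nondecreasing, and $\alpha_r$ is constant after $t_0$. Let $\mathcal U=\{i\in\mathcal F:\alpha_i\to\infty\}$ and $\mathcal B=\mathcal F\setminus\mathcal U$. Suppose that $\mathcal U$ is nonempty.

By (14) and (18), $\eta_{\mathcal B}$ has a bounded derivative. Define
$$\psi=-(H_{\mathcal{UU}}^{-1}H_{\mathcal{UB}}\otimes I_p)\,\eta_{\mathcal B},\qquad\sigma=\eta_{\mathcal U}-\psi,$$
with $\psi=0$ if $\mathcal B$ is empty. Then $\dot\psi$ is bounded. For $i\in\mathcal U$ we have $(H\eta)_i=(H_{\mathcal{UU}}\sigma)_i$ and
$$\dot\sigma_i=-k_i(H_{\mathcal{UU}}\sigma)_i+\dot e_i-\dot\psi_i,\qquad|\dot e_i-\dot\psi_i|\le K\alpha_i .$$
The entries of $H_{\mathcal{UB}}$ are nonpositive, so $(H_{\mathcal{UU}}w_{\mathcal U})_i\ge(Hw)_i$. Put $\nu=\max_{j\in\mathcal U}|\sigma_j|/w_j$. At a maximizing index $i$, (1) gives
$$w_i\dot\nu\le-\kappa\varepsilon^{-1}\alpha_i^2\,\nu+K\alpha_i .$$
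Every $\alpha_i$ with $i\in\mathcal U$ tends to infinity. So for each $\nu_0>0$, we eventually have $\dot\nu\le-1$ whenever $\nu\ge\nu_0$. Hence $\sigma\to0$, and
$$\zeta_i-\hat\zeta_i\to0\qquad(i\in\mathcal U). \tag{20}$$

For $i\in\mathcal U$ let $Z_i=X_i-\mathcal C^T\psi_i$. Since $\bar A\bar C^T=0$ and $\bar C\bar C^T=I$, we have $\mathcal A\mathcal C^T+\mathcal H=0$. Thus (15) gives $\dot Z_i=\varepsilon_i^{-1}(\mathcal AZ_i+\mathcal H\sigma_i)$ plus a bounded term, and
$$\frac d{dt}|Z_i|_P\le\varepsilon_i^{-1}\big(-3a|Z_i|_P+c|\sigma_i|+K\varepsilon_i\big).$$
Both $\sigma_i$ and $\varepsilon_i$ tend to zero, so $Z_i\to0$. Therefore
$$\xi_i=e_i-\eta_i=\mathcal CZ_i-\sigma_i\to0\qquad(i\in\mathcal U). \tag{21}$$
By (10), (20) and (21), $\dot\alpha_i=0$ for all large $t$. This contradicts $i\in\mathcal U$. So all $\alpha_i$ converge, and $\varepsilon_i$ and $k_i$ have positive finite limits.

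Now all $\xi_i$ and $\eta_i$ are bounded with bounded derivatives, and $h$ converges. Thus $\dot\alpha_i$ is uniformly continuous and integrable on $[t_0,\infty)$. By Barbalat's lemma it tends to zero, which means
$$\limsup_{t\to\infty}\big(|\xi_i|+f(h_i+1)\,|(H\eta)_i|\big)\le\delta/5\qquad(i\in\mathcal F).$$
Writing $\eta=H^{-1}(H\eta)$ and using (12), we obtain
$$\limsup_{t\to\infty}|\eta_i|\le\frac\delta5\sum_{j\in\mathcal F}\frac{(H^{-1})_{ij}}{f(h_j^*)}\le\frac\delta5 .$$
Hence $\limsup|e_i|\le2\delta/5$ and $\limsup|y_i-y_j|\le4\delta/5<\delta$.

Finally, for any $\delta$, steps 3 and 4 also apply when $\beta_i,\alpha_i,h_i$ are frozen at their limits. With zero initial state the term $c_0$ vanishes, and the case $\rho=2$ is the stated $H_\infty$ bound. ∎

**Remark 1.** When $\delta=\infty$, the feedback from $\xi_i$ to $v_i$ is the same for every follower in every network. Only the estimator gain $k_i$ depends on the graph, and it converges to $\kappa\varepsilon^{-1}f(h_i^*+1)$.

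**Remark 2.** No network-independent bound is claimed before $t_0$. As in [5], the theorem concerns outputs. The precompensators hide the zero dynamics of the agents, so internal states of non-minimum-phase agents may grow. The design in Section 5 uses no such cancellation.

## 4 Scale-free $H_\infty$ almost regulated output synchronization

Here the exosystem takes the place of the leader.

**Step I: choosing the target model.** Let $s^n+q_{n-1}s^{n-1}+\dots+q_0$ be a real multiple of the minimal polynomial of $A_r$, with $n$ as large as required in Section 3. Set $\Gamma=-(q_0I_p,\dots,q_{n-1}I_p)$. The vector $\bar x_r$ that stacks $y_r,\dot y_r,\dots,y_r^{(n-1)}$ satisfies $\dot{\bar x}_r=A_d\bar x_r$ and $y_r=\bar C\bar x_r$. Design the precompensators for this $A_d$.

**Step II: designing collaborative protocols.** Omit (6) and (7), and set $\beta_i\equiv1$. Replace (8) by $\dot h_i=1-(\bar Lh)_i$. In (10), replace $\zeta_i$ by $\bar\zeta_i$ and $\hat\zeta_i$ by $(\bar L\xi)_i$. Agent $i$ can form these signals because it knows $\iota_i$.

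**Theorem 2.** *Under Assumption 1, this protocol solves Problem 2 for every exosystem (3). Statements 1–3 of Theorem 1 hold for $y_i-y_r$ on every graph in $\mathbb G^N_{\mathscr C}$, with $t_0$ depending only on the graph.*

*Proof.* The matrix $\bar L$ is a grounded Laplacian, and $\bar\zeta_i=(\bar Le)_i$ with $e_i=y_i-y_r$. Steps 2–5 of the previous proof apply with $\mathcal F=\{1,\dots,N\}$, $H=\bar L$ and $d_r=0$. ∎

## 5 Optimal scale-free accuracy for homogeneous agents

For general agents, the gain cannot be made arbitrarily small while the states synchronize. We now identify the best level for identical agents
$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad y_i=Cx_i. \tag{22}$$
We assume only that $(C,A,B)$ is stabilizable and detectable. No local measurement $z_i$ is used.

Let $\gamma^*$ be the infimum of the $H_\infty$ norm from $\omega_i$ to $y_i$ for one agent, over all internally stabilizing LTI controllers that measure $y_i$. Let $\gamma>\sqrt2\gamma^*$.

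**Step I: designing a single-agent controller.** Choose an internally stabilizing controller $(A_c,B_c,C_c,D_c)$ whose closed-loop transfer matrix $T_0$ satisfies $\sqrt2\|T_0\|_{H_\infty}<\gamma$.

**Step II: designing collaborative protocols.** Use (6)–(8) together with
$$\dot\xi_i=\beta_i\kappa f(h_i+1)(\zeta_i-\hat\zeta_i),\qquad\dot\chi_i=\beta_i(A_c\chi_i+B_c\xi_i),\qquad u_i=\beta_i(C_c\chi_i+D_c\xi_i). \tag{23}$$

**Theorem 3.** *Consider identical stabilizable and detectable agents (22).*

1. *For every $\gamma>\sqrt2\gamma^*$ there is $\kappa$, independent of the network, with the following property. On every graph in $\mathbb G^N$, for every $N$ and all distinct seeds, protocol (23) satisfies (P2) and achieves $x_i-x_j\to0$ when $\omega=0$.*
2. *Consider any finite-dimensional LTI controller, possibly centralized and measuring all of $y_1,\dots,y_N$. Suppose that for some $i\ne j$ it achieves $x_i-x_j\to0$ from all initial conditions when $\omega=0$. Then the $H_\infty$ norm from $\omega$ to $y_i-y_j$ is at least $\sqrt2\gamma^*$.*

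*Proof.* **1) Achievability.** Steps 1 and 2 of the proof of Theorem 1 are unchanged. For $t\ge t_0$ and $i\in\mathcal F$, let $X_i$ stack $x_i-x_r$ and $\chi_i$, and define $e_i,\eta_i$ as before. Then (14) holds with $k_i=\kappa f(h_i+1)$, and
$$\dot X_i=\mathcal AX_i+\mathcal E(\omega_i-\omega_r)+\mathcal H\eta_i,\qquad e_i=\mathcal CX_i. \tag{24}$$
Now $(\mathcal C,\mathcal A,\mathcal E)$ is the single-agent closed loop, so $\mathcal A$ is Hurwitz, and $\mathcal H$ stacks $-BD_c$ and $-B_c$. There are $P\succeq I$, $a\in(0,1]$ and $c\ge1$, independent of the network and of $\kappa$, such that
$$\frac d{dt}|X_i|_P\le-2a|X_i|_P+c|\eta_i|+c\bar\omega,\qquad|\dot e_i|\le c\big(|X_i|_P+|\eta_i|+\bar\omega\big).$$
Define $V$ as before, with $b=2c/a$. Then $|\eta_i|\le V$, so $|\dot e_i|\le2cV+c\bar\omega$. For $\kappa\ge2bc+2a$, the two cases of step 4 give
$$\dot V\le-aV+bc\,\bar\omega .$$
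This proves state synchronization when $\omega=0$. For $\nu=\max_i|\eta_i|/w_i$, (1) and (13) give
$$\dot\nu\le-\tfrac\kappa2\nu+2cV+c\bar\omega .$$
Hence, up to a term determined by the state at $t_0$,
$$\|\nu\|_2\le\frac{c_1}\kappa\|\omega\|_2,\qquad c_1=2c+\frac{4bc^2}a .$$

Put $X_r=0$, $\eta_r=0$ and $S(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal H$. Subtracting two copies of (24) shows that, apart from an exponentially decaying free response,
$$y_i-y_j=T_0(\omega_i-\omega_j)+S(\eta_i-\eta_j).$$
Since $|\omega_i-\omega_j|\le\sqrt2|\omega|$ and $|\eta_i-\eta_j|\le4\nu$, the gain is at most
$$\sqrt2\|T_0\|_{H_\infty}+4c_1\|S\|_{H_\infty}/\kappa .$$
This is less than $\gamma$ for large $\kappa$, and no term depends on the network.

**2) Optimality.** Take $\omega_i=-\omega_j=\tilde\omega/2$ and set the other disturbances to zero. Then $|\omega|=|\tilde\omega|/\sqrt2$. The difference $\tilde x=x_i-x_j$ is a copy of (22) with disturbance $\tilde\omega$, input $\tilde u=u_i-u_j$ and output $\tilde y=y_i-y_j$.

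Let $q$ collect $x_i+x_j$, the states of the other agents and the controller state. It is not driven directly by $\tilde\omega$, and it depends on $\tilde x$ only through $\tilde y$. Thus
$$\dot q=A_qq+B_q\tilde y,\qquad\tilde u=C_qq+D_q\tilde y .$$
Projecting the range of $C_q$ onto $(\ker B)^\perp$ does not change the closed loop, so assume this has been done.

Consider the closed-loop spectral subspace for the eigenvalues in the closed right half plane. Since $\tilde x\to0$ from every initial condition, $\tilde x$ vanishes on this subspace. It therefore has the form $\{0\}\times\mathcal Q$. Its invariance gives $A_q\mathcal Q\subset\mathcal Q$ and $BC_q\mathcal Q=0$, and hence $C_q\mathcal Q=0$.

Factoring out $\mathcal Q$ leaves an internally stabilizing controller for one agent, with the same transfer matrix from $\tilde\omega$ to $\tilde y$. The norm of this transfer matrix is at least $\gamma^*$, which proves the claim. ∎

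## 6 Example: the gain required on a directed path

Consider the agents
$$\dot y_i=-y_i+u_i+\omega_i,\qquad z_i=0, \tag{25}$$
which satisfy Assumption 1. Let the graph be the directed path with $a_{i,i-1}=1$ for $i=2,\dots,N$. A collaborative LTI protocol of the type used in [5] has the form
$$\begin{pmatrix}\dot x_{c_i}\\u_i\end{pmatrix}=\mathcal K_i\begin{pmatrix}x_{c_i}\\\zeta_i\\(L\mu)_i\end{pmatrix},\qquad\mu_i=M_ix_{c_i}. \tag{26}$$
We normalize the messages so that $\|M_i\|\le1$, and call $k=\max_i\|\mathcal K_i\|$ the gain of the protocol. The matrices and their dimensions may depend on $i$ and $N$.

**Theorem 4.** *Consider (25) and (26) on the directed path, with $N\ge6$ and $0<\gamma\le1/4$. If the transfer function from $\omega_1$ to $y_N-y_1$ is stable with $H_\infty$ norm at most $\gamma$, then*
$$k\ge\frac{N-1}{70\gamma}.$$
*In particular, no LTI protocol (26) that is common to all agents and independent of $N$ achieves level $\gamma$ on all directed paths.*

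*Proof.* We use the Poisson inequality, in the spirit of the integral constraints in [13, 14]. Let only $\omega_1$ be nonzero. Agent 1 receives no information, so $x_{c_1}=0$ and $y_1=\omega_1/(s+1)$. Write $y_N=\Phi(s)y_1$. The hypothesis says that $\Phi$ is analytic in the closed right half plane and that, there,
$$|\Phi(s)-1|\le\gamma|s+1|. \tag{27}$$
In particular $\Phi\not\equiv0$, so $k>0$.

Let $X_i$ stack the transforms of $x_{c_i}$ and $y_i$. At $s=\mathrm j\Omega$ and for $i\ge2$, (25) and (26) give
$$|\Omega|\,|X_i|\le k\big(\sqrt2|X_i|+|X_{i-1}|\big).$$
For $|\Omega|\ge4k$ this implies $|X_i|\le|X_{i-1}|/2$. Hence $|\Phi(\mathrm j\Omega)|\le2^{1-N}$ at these frequencies.

Set $\Psi(s)=\Phi(s)/(1+\gamma(s+1))$ and $s_0=1/(2\gamma)-1\ge1/(4\gamma)$. By (27), $|\Psi|\le\sqrt2$ in the closed right half plane and $|\Psi(s_0)|\ge1/3$. Also $|\Psi(\mathrm j\Omega)|\le2^{1-N}$ for $|\Omega|\ge4k$. The Poisson inequality now gives
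$$-\ln3\le\frac1\pi\int_{-\infty}^\infty\frac{s_0\ln|\Psi(\mathrm j\Omega)|}{s_0^2+\Omega^2}\,d\Omega\le\ln\sqrt2-\lambda(N-1)\ln2,\qquad\lambda=\frac2\pi\arctan\frac{s_0}{4k}.$$
Thus $\lambda\le2.1/(N-1)<1/2$, which forces $s_0/(4k)<1$. Since $\arctan x\ge\pi x/4$ on $[0,1]$, we get $\lambda\ge s_0/(8k)$. Therefore
$$k\ge\frac{s_0(N-1)}{16.8}\ge\frac{N-1}{70\gamma}.\qquad∎$$

We compare this bound with the design of Section 3, taking $\delta=\infty$, $n=1$ and $\Gamma=-1$. No precompensator is needed. Agent 1 becomes the leader, and $h_i^*=i-1$. With the function $f$ given after (9), the limiting protocol has the form (26) with
$$k=O\big(\gamma^{-1}N\ln^2N\big).$$
On these networks, the scale-free design is therefore within a factor $O(\ln^2N)$ of the least gain of any LTI protocol designed with full knowledge of the graph.

**Remark 3.** Some asymmetry, such as the seeds, is necessary for the last claim of Theorem 1. Suppose that the agents (25) run identical deterministic protocols with unique solutions, from identical initial states and with $\omega=0$. Every signal received through $L$ is then zero, so any limiting gains are independent of $N$. By Theorem 4, the limiting LTI protocol cannot have level $\gamma\le1/4$ on all paths.
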